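\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{exampleNE}{Example NE}

\newcommand{\R}{\mathbb{R}}
\newcommand{\mU}{\mathcal{U}}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\mB}{\mathcal{B}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\DeclareMathOperator*{\minimize}{minimize}
\DeclareMathOperator{\dist}{dist}

\title{A Pointwise Proof of Convergence for\\
Gaussian Process Solvers of Nonlinear PDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Chen, Hosseini, Owhadi and Stuart on
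the convergence of Gaussian process collocation for nonlinear partial
differential equations (PDEs). Earlier proofs carry the equation from the
collocation points to the whole domain by controlling the residuals uniformly
in space, through a compact embedding or an equicontinuity lemma. We show that
no such control is needed. The proposed proof: (1) takes the limit of the
residuals at a single point, found by nesting balls around collocation points;
(2) relies only on weak compactness in Hilbert space and on the fact that
nested compact sets intersect; (3) gives the full theorem, with the compact
embedding hypothesis removed and with convergence in the norm of the
reproducing kernel Hilbert space.
\end{abstract}

\section{Introduction}\label{sec:intro}

Collocation is one of the oldest ways to discretize a differential equation:
the equation is imposed at finitely many points, and the points are then made
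dense. Chen, Hosseini, Owhadi and Stuart \cite{CHOS} developed a Gaussian
process (GP) form of this idea for nonlinear PDEs. Among the functions that
satisfy the equation at the chosen points, their method selects one of least
norm in a reproducing kernel Hilbert space (RKHS). Their main theorem
\cite[Thm.~3.3]{CHOS}, together with its model case \cite[Thm.~1.2]{CHOS},
states that these minimizers converge to the solution. Our goal is a simpler
proof of that theorem. The proof has the following features:
\begin{itemize}
\item it takes place in the RKHS alone, with no auxiliary space and no compact
embedding;
\item it uses no uniform convergence, uniform continuity or equicontinuity;
\item it is two paragraphs long and requires no preparatory lemma.
\end{itemize}
Subsection~\ref{sec:summary} explains the idea on an example,
Subsection~\ref{sec:lit} compares it with earlier proofs, and
Subsection~\ref{sec:outline} describes the rest of the article.

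\subsection{Summary of the Proposed Proof}\label{sec:summary}

We borrow the running example of \cite{CHOS}. On a bounded Lipschitz domain
$\Omega\subset\R^d$, and for continuous $f$, $g$ and $\tau$, it reads
\begin{equation}\label{eq:elliptic}
-\Delta u^\star+\tau(u^\star)=f \quad\text{in }\Omega,
\qquad u^\star=g \quad\text{on }\partial\Omega .
\end{equation}
Let $\mU$ be an RKHS on $\overline\Omega$, and let $u^\dagger_M$ be an element
of least norm among those satisfying \eqref{eq:elliptic} on a set
$X_M\subset\overline\Omega$ of $M$ points. The sets $X_M$ need not be nested.
Their density is measured by the fill distance
\begin{equation}\label{eq:fill}
h_M:=\max_{\Gamma\in\{\Omega,\,\partial\Omega\}}\ \sup_{\bx\in\Gamma}\
\dist(\bx,X_M\cap\Gamma).
\end{equation}

\begin{theorem}\label{thm:elliptic}
Let $\mU$ embed continuously in $H^s(\Omega)$, where $s>2+d/2$, and let
$u^\star\in\mU$ be the only classical solution of \eqref{eq:elliptic}. If
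$h_M\to0$, then $u^\dagger_M\to u^\star$ in $\mU$, and therefore pointwise and
in $H^t(\Omega)$ for every $t\le s$.
\end{theorem}

This contains \cite[Thm.~1.2]{CHOS}, where $t<s$, and it is proved in
Subsection~\ref{sec:conv}. The minimizers are bounded, so the main task is to
show that a weak limit $v$ of them solves the PDE. Weak convergence gives only
pointwise convergence of the residuals. That would be enough at a point
belonging to every $X_M$, but there may be no such point.

Our observation is that an approximate common point can always be found. Any
ball contains a collocation point of some $X_M$, and hence a smaller ball on
which the residual of $u^\dagger_M$ is small. The smaller ball in turn contains
a collocation point of a later set, and so on. At a point lying in all of these
balls infinitely many residuals are small, and so the residual of $v$ is small.

\subsection{Relevant Literature}\label{sec:lit}

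We know of two earlier arguments that treat arbitrary point sets with
$h_M\to0$ and assume no stability of the PDE: (1) the original proof in
\cite{CHOS}; and (2) the proof of Bacchetta, Ehring and Haasdonk
\cite[Prop.~4.1 and Thm.~4.3]{BEH}. The first embeds $\mU$ compactly in a
second space $\mH$, which embeds in a space of differentiable functions. It
deduces that the residuals converge uniformly along a subsequence, and combines
this with uniform continuity of the limit in a triangle inequality. The second
works in $\mU$, for kernels of class $C^{2\ell}$ and operators of order at most
$\ell$, and allows several solutions. It proves uniform equicontinuity in a
separate lemma \cite[Lem.~A.2]{BEH}, uses this to show that the residuals tend
to zero, and then passes to a weak limit. Both proofs thus first establish a
uniform property of the residuals and then use it in an estimate. The nested
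balls replace both steps; see Table~\ref{tab:compare}.

\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\hline
 & Proof in \cite{CHOS} & Proof in \cite{BEH} & This article\\ \hline
Extra hypothesis & compact embedding in $\mH$ & $C^{2\ell}$ kernel & none\\
Uniform property & convergence and continuity & equicontinuity & none\\
Passage to all points & triangle inequality & $\epsilon/2$ estimate & nested balls\\
Convergence in & $\mH$ & $\mU$ & $\mU$\\ \hline
\end{tabular}
\caption{Ingredients of the three proofs.}
\label{tab:compare}
\end{table}

Other convergence results have different hypotheses. Lin and Du
\cite[Thm.~1]{LD} obtain convergence in $\mU$ for weakly continuous operators
when the constraints are the first $N$ terms of one fixed sequence, which for
collocation means nested point sets. Batlle et al.\ \cite{BCHOS} derive rates
from stability estimates for the PDE. Ye \cite{Ye} studies regularized problems
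in Banach spaces, assuming that the measurement functionals form a relatively
compact set.

The individual ingredients of our proof are not new. The bound
$\|u^\dagger_M\|\le\|u^\star\|$ and the identification of the limit by
uniqueness come from \cite{CHOS}. The passage from weak to strong convergence
is standard in regularization theory \cite{EKN} and is applied to the present
problem in \cite{BEH}. The nesting of balls is the classical device of Osgood
\cite{Osgood} and Baire \cite{Baire} that underlies the category theorem. Our
contribution is to use it in place of uniform control of the residuals, which
to our knowledge has not been done for collocation methods.

\subsection{Outline of Article}\label{sec:outline}

Section~\ref{sec:PDEs} contains the general setting and the complete proof.
Section~\ref{sec:conclusion} discusses the hypotheses and two variants of the
result; nothing in it is needed for the proof.

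\section{Convergence for General Nonlinear PDEs}\label{sec:PDEs}

We fix the setting in Subsection~\ref{sec:setup} and prove convergence in
Subsection~\ref{sec:conv}. Two textbook facts are used: a bounded sequence in a
Hilbert space has a weakly convergent subsequence \cite[Thm.~3.18]{Brezis}, and
a decreasing sequence of nonempty compact subsets of $\R^d$ has a common point.

\subsection{Problem Setup}\label{sec:setup}

Let $\Omega\subset\R^d$ be nonempty, bounded and open. Let $\mU$ be a real
Hilbert space of functions on $\overline\Omega$ with bounded point evaluations,
inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. (In
\cite{CHOS} it is called a Banach space with a quadratic norm.) The PDE is
\begin{equation}\label{eq:PDE}
\mP(u^\star)(\bx)=f(\bx)\quad\forall\bx\in\Omega,
\qquad
\mB(u^\star)(\bx)=g(\bx)\quad\forall\bx\in\partial\Omega,
\end{equation}
with operators of the following form.

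\begin{assumption}\label{ass}
For $u\in\mU$,
\[
\mP(u)=P(L_1u,\dots,L_Qu),\qquad \mB(u)=B(L'_1u,\dots,L'_{Q_b}u),
\]
where $P:\R^Q\to\R$ and $B:\R^{Q_b}\to\R$ are continuous, the maps
$L_q:\mU\to C(\Omega)$ and $L'_q:\mU\to C(\partial\Omega)$ are linear, and each
of the functionals $u\mapsto L_qu(\bx)$ and $u\mapsto L'_qu(\bx)$ is bounded.
\hfill$\Diamond$
\end{assumption}

This covers the standing assumption of \cite[Sec.~3.1]{CHOS}. Continuity of the
nonlinearities is implicit there. It is used when the proof in \cite{CHOS}
passes to the limit in $\mP$ and $\mB$, and the theorem is false without it
(Subsection~\ref{sec:cont}).

Define the residual of $u\in\mU$ by $r(u):=\mP(u)-f$ in $\Omega$ and
$r(u):=\mB(u)-g$ on $\partial\Omega$. Given a set $X_M\subset\overline\Omega$
of $M$ points, $u^\dagger_M$ denotes any minimizer of
\begin{equation}\label{eq:opt}
\minimize_{u\in\mU}\ \|u\|
\qquad\text{s.t.}\qquad r(u)(\bx)=0\quad\forall\bx\in X_M .
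\end{equation}
We always suppose that \eqref{eq:PDE} has a solution $u^\star\in\mU$, so that
$f=\mP(u^\star)$ and $g=\mB(u^\star)$ are continuous. Assumption~\ref{ass} then
says at once that the residual is continuous in each variable separately:
\begin{itemize}
\item[(R1)] for each $u\in\mU$, the restrictions of $r(u)$ to $\Omega$ and to
$\partial\Omega$ are continuous;
\item[(R2)] if $v_k\to v$ weakly in $\mU$, then $r(v_k)(\bx)\to r(v)(\bx)$ for
each $\bx\in\overline\Omega$.
\end{itemize}
Indeed, each restriction in (R1) is a composition of continuous maps, and
$r(u)(\bx)$ is a continuous function of finitely many bounded linear
functionals of $u$.

Finally, for $\Gamma=\Omega$ or $\Gamma=\partial\Omega$, a \emph{ball in
$\Gamma$} means a compact set of the form
$\{\by\in\Gamma:|\by-\bx|\le\rho\}$ with $\bx\in\Gamma$ and $\rho>0$. Since
$\Omega$ is open and $\partial\Omega$ is closed, every $\bx\in\Gamma$ is the
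center of balls of all sufficiently small radii.

\subsection{Convergence Theory}\label{sec:conv}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, and let $u^\star$ be the only solution of
\eqref{eq:PDE} in $\mU$. If the fill distance \eqref{eq:fill} tends to zero,
then $\|u^\dagger_M-u^\star\|\to0$.
\end{theorem}

\begin{proof}
As $u^\star$ is feasible for \eqref{eq:opt}, we have
$\|u^\dagger_M\|\le\|u^\star\|$, and expanding the square gives
\begin{equation}\label{eq:square}
\|u^\dagger_M-u^\star\|^2\le 2\,\langle u^\star-u^\dagger_M,\,u^\star\rangle .
\end{equation}
Pass to a subsequence along which the left side tends to its upper limit and
$u^\dagger_M$ converges weakly to some $v\in\mU$. It suffices to show that
$r(v)=0$, for then $v=u^\star$ and the right side tends to zero.

Suppose not. By (R1) there are $\epsilon>0$ and a ball $D_0$, in
$\Gamma=\Omega$ or in $\Gamma=\partial\Omega$, on which $|r(v)|>\epsilon$.
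Given a ball $D_{k-1}$ in $\Gamma$, choose an index $M_k\ge k$ of the
subsequence with $h_{M_k}$ less than its radius. Then a point of $X_{M_k}$ lies
in the interior of $D_{k-1}$ relative to $\Gamma$. This point is a zero of
$r(u^\dagger_{M_k})$, so by (R1) it is the center of a ball
$D_k\subset D_{k-1}$ on which $|r(u^\dagger_{M_k})|\le\epsilon$. The nested
compact sets $D_k$ have a common point $\bx$, at which (R2) gives the
contradiction
\[
\epsilon<|r(v)(\bx)|=\lim_{k\to\infty}|r(u^\dagger_{M_k})(\bx)|\le\epsilon .
\qedhere
\]
\end{proof}

The theorem of Chen, Hosseini, Owhadi and Stuart is a special case.

\begin{corollary}[{\cite[Thm.~3.3]{CHOS}}]\label{cor:CHOS}
Let Assumption~\ref{ass} hold. Let $\mH$ be a Banach space with continuous
embeddings $\mU\subset\mH\subset C^t(\Omega)\cap C^{t'}(\overline\Omega)$, the
first of them compact, where $t\ge t'\ge0$ are large enough for
\eqref{eq:PDE} to make classical sense. If $u^\star\in\mU$ is the only
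classical solution of \eqref{eq:PDE} and $h_M\to0$, then
$u^\dagger_M\to u^\star$ in $\mH$ and pointwise in $\Omega$.
\end{corollary}

\begin{proof}
Every solution in $\mU$ is classical, so Theorem~\ref{thm:main} gives
convergence in $\mU$. Both claims follow from the continuity of the embeddings.
\end{proof}

\begin{exampleNE}[Proof of Theorem~\ref{thm:elliptic}]
On a bounded Lipschitz domain, $H^s(\Omega)$ embeds continuously in
$C^2(\overline\Omega)$ for $s>2+d/2$ \cite{AF}. Hence every solution of
\eqref{eq:elliptic} in $\mU$ is classical, and Assumption~\ref{ass} holds with
$L_1u=u$, $L_2u=\Delta u$, $L_1'u=u|_{\partial\Omega}$, $P(a,b)=\tau(a)-b$ and
$B(a)=a$. Theorem~\ref{thm:main} applies. The Rellich--Kondrachov compactness
theorem, on which the proof of \cite[Thm.~1.2]{CHOS} rests, is not needed.
\hfill$\Diamond$
\end{exampleNE}

\begin{remark}
Minimizers of \eqref{eq:opt} exist. The feasible set contains $u^\star$ and is
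weakly sequentially closed by (R2), so a weak subsequential limit of a
minimizing sequence is a minimizer.
\hfill$\Diamond$
\end{remark}

\begin{remark}
Assumption~\ref{ass} enters only through (R1) and (R2). These properties still
hold if $P$ and $B$ also depend continuously on $\bx$. They also hold for
arbitrary continuous maps $\mP:\mH\to C(\Omega)$ and
$\mB:\mH\to C(\partial\Omega)$ when $\mU\subset\mH$ is compact, because weakly
convergent sequences in $\mU$ then converge in $\mH$. So
Corollary~\ref{cor:CHOS} is valid for such operators as well.
\hfill$\Diamond$
\end{remark}

\section{Concluding Remarks}\label{sec:conclusion}

We have shown that GP collocation converges as soon as the residual is
separately continuous in the point and, weakly, in the function.
Subsections~\ref{sec:compact} and~\ref{sec:cont} examine the hypothesis that
was removed and the one that was made explicit.
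Subsection~\ref{sec:variants} obtains two further known results from the same
proof.

\subsection{The Role of the Compact Embedding}\label{sec:compact}

If the residuals are known to converge uniformly on $D_0$, then the
contradiction already appears at a collocation point in $D_0$. The space $\mH$
and its two embeddings serve to supply that uniformity, and repeating the
choice of a ball makes them unnecessary.

The resulting theorem is strictly more general, as a standard type of example
shows. Let $\Omega=(-1,1)$, let $\psi_n$ be the hat function of height one
supported on $[\frac1{n+1},\frac1n]$, and let $\mU$ consist of the functions
$u=\sum_n c_n\psi_n$ with $\|u\|^2:=\sum_n c_n^2<\infty$. These are continuous
because $c_n\to0$, and $\sup|u|\le\|u\|$. Thus Theorem~\ref{thm:main} applies to
the interpolation of any $u^\star\in\mU$, that is, to $\mP(u)=u$ and
$\mB(u)=u$. However, the unit vectors $\psi_n$ are not equicontinuous at $0$
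and have no uniformly convergent subsequence, so there is no space $\mH$ as in
Corollary~\ref{cor:CHOS}.

\subsection{Continuity of the Nonlinearities}\label{sec:cont}

Corollary~\ref{cor:CHOS} fails if $P$ is an arbitrary map. Let $\Omega=(0,1)$,
and let $\mU=\mH$ be the space of affine functions $c_0+c_1x$ with squared norm
$c_0^2+c_1^2$. Take $f=0$, $g=0$, $B=0$ and $\mP(u)=P(u,u')$, where $P$ vanishes
on $\{(2,0)\}\cup(\mathbb{Q}\times\{1\})$ and equals $1$ elsewhere. The
derivative of a classical solution is identically $0$ or identically $1$. The
second case is impossible because the solution would take irrational values, so
$u^\star=2$ is the only classical solution. Yet for rational collocation
points, at least one of them interior, the minimizer is $u^\dagger_M(x)=x$.

\subsection{Relaxed Constraints and Nonunique Solutions}\label{sec:variants}

The relaxed method of \cite[Sec.~3.3.2]{CHOS} minimizes
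$\|u\|^2+\beta^{-2}\sum_{\bx\in X_M}|r(u)(\bx)|^2$. Comparison with $u^\star$
shows that a minimizer satisfies $\|u\|\le\|u^\star\|$, and
$|r(u)|\le\beta\|u^\star\|$ on $X_M$. Along any sequence with $\beta\to0$ and
$h_M\to0$, the proof of Theorem~\ref{thm:main} applies once each index is also
chosen so that $\beta\|u^\star\|<\epsilon$. Hence the relaxed minimizers
converge to $u^\star$ in $\mU$.

Finally, return to \eqref{eq:opt} and allow \eqref{eq:PDE} to have several
solutions in $\mU$. Then $\|u^\dagger_M\|\le\|w\|$ for every solution $w$. Any
subsequence of minimizers has a further subsequence with a weak limit $v$, and
the second paragraph of the proof shows that $v$ is a solution. Therefore
\eqref{eq:square} holds with $v$ in place of $u^\star$, the convergence to $v$
is strong, and $\|v\|\le\|w\|$ for every solution $w$. It follows that the
distance in $\mU$ from $u^\dagger_M$ to the set of solutions of least norm tends
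to zero. This recovers \cite[Thm.~4.3]{BEH} without its equicontinuity lemma.

\end{document}
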